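\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}

\title{Verification and the End of Learning: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the social learning model of Cheredina and Lukyanov, an agent with a binary
private signal may pay a common positive cost for a public test whose success
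proves state one and earns a bounty. Their central theorem says that the public
reaches conclusive evidence or a permanent cascade in finite expected time. We give
a simpler proof of the full theorem. In state one, the chance that learning ends
within two dates has a fixed positive lower bound, no matter who is willing to
test. Bayes' rule carries the resulting estimate to state zero. The argument needs
no upper bound on the public odds and no description of testing at optimistic
beliefs. One lemma on the odds at which a lower cascade begins then simplifies
their two results for a symmetric prior. These are the comparison of errors at a
specified cost, bounty, and test quality, for every signal precision, and the
closed forms that hold when a failed test exactly offsets a favorable signal.
\end{abstract}

\noindent\textit{Keywords:} Information cascades, Social learning, Costly
verification, Likelihood ratios, Stopping times
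\par\noindent\textit{JEL classification:} D83; D82; C73

\section{Introduction}\label{sec:introduction}

Suppose that a piece of software may contain a flaw and that its users decide, one
after another, whether to abandon it. Each has some experience of her own. Each may
also pay for an audit, which sometimes finds a flaw that exists and never finds one
that does not. A discovery is rewarded. Audits, their results, and the final
decisions are all public. Must this process come to rest, or can users go on
learning from one another indefinitely?

\citet{CL2025}, henceforth CL, show that with a common positive cost it ends in
conclusive evidence or a cascade, and that the waiting time has a geometric tail.
This is their Theorem~5.9, on which their calculations of terminal errors rest. The
proof drives the public belief down to a lower cascade with a long run of
unfavorable signals. For a run of fixed length to suffice, the public odds must be
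bounded above. CL obtain such a bound by studying the gain from testing near
certainty, together with the actions taken there after a failure. They then check
that every record following an unfavorable signal either ends learning or contracts
the odds.

Both steps can be dropped. Consider the state in which the flaw exists. If a user
with either signal would order an audit, there is a fixed chance of an immediate
discovery. If nobody would, we are in the classical herding model, where one
suitable signal takes the belief to a point at which actions conceal signals. At
that point either a cascade has begun or somebody would order an audit. So learning
can always end within two dates, and we never had to ask who audits.

What about the other state? Learning continues only at beliefs that are not too
pessimistic. A history leading to such a belief cannot be much more likely without
the flaw than with it. Long histories are rare when the flaw exists, so they are
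also rare when it does not. This is the whole idea of the proof of
Theorem~\ref{thm:stop}. It also gives a bound on the expected duration that is
independent of the cost, the bounty, and the prior in state one, and that grows
only logarithmically in the inverse cost in state zero.

CL's abstract announces two further results, both for a symmetric prior. Their
Proposition~5.11 fixes the cost, bounty, and test quality at particular values and
shows, for every signal precision, that verification removes one kind of wrong
cascade and makes the other more likely. Their Theorem~5.12 gives the terminal
probabilities when a failure exactly cancels a favorable signal. We prove both in
full. A single lemma, which bounds how far the public can jump into a lower
cascade, replaces their separate analyses of the histories that lead there.

Section~\ref{sec:literature} credits earlier work, and Section~\ref{sec:model}
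states the model. Section~\ref{sec:passive} derives the few facts about private
decisions that we need. Section~\ref{sec:dynamics} proves the three results.
Section~\ref{sec:robustness} lets the bounty depend on the public belief. No result
of CL is assumed.

\section{Related literature}\label{sec:literature}

The model and the three results are due to CL, who build on \citet{Banerjee1992}
and \citet{BHW1992}. Their proofs are the only earlier ones we know. The closest
precedent for our stopping argument is their Theorem~5.3 on the number of tests.
They bound that number in state one and use convergence of the posterior to deduce
that it is finite in state zero. We take the states in the same order, but we count
all dates and transfer the tail bound itself.

The probabilistic tools are classical. Comparing the probabilities of a history
through its likelihood ratio goes back to the analysis of sequential tests by
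\citet{Wald1945}. Obtaining a geometric tail from a fixed chance of stopping in
each block of dates is the method of \citet{Stein1946}. CL use both, the first for
terminal probabilities and the second with blocks of unfavorable signals. Our
change is to use blocks of length two in the state where proof is possible, and to
apply the likelihood ratio to histories that have \emph{not} yet stopped.

Lemma~\ref{lem:entry} sharpens the bound on entry odds in the proof of CL's
Corollary~5.10. With the sharper bound, their error comparison requires following
just one history. In Theorem~\ref{thm:closed} the lemma settles lower entry, while
our treatment of upper entry is essentially theirs. The comparison of average
errors at the end of Proposition~\ref{prop:errors} is also theirs.

\section{Model}\label{sec:model}

An unknown state $\theta\in\{0,1\}$ equals one with probability $\pi\in(0,1)$.
Agents arrive one at a time. Each sees all earlier records and a private signal,
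high or low. The signal is high with probability $q\in(1/2,1)$ in state one and
with probability $1-q$ in state zero. We refer to the two possibilities as the high
and the low \emph{type}.

The agent then either abstains or buys a test at cost $c>0$. A test succeeds with
probability $p\in(0,1]$ in state one and never in state zero. Given the state, all
signals and test draws are independent. Finally she takes action zero or one. She
earns one for matching the state and a bounty $V\geq0$ for a success, less the cost
of any test. She maximizes this payoff, resolving ties in favor of abstention and
of action one. Her public \emph{record} consists of her testing decision, the
result, and her action. A success is \emph{conclusive}, and so is a failure when
$p=1$. A conclusive result ends the process. Write $\Pr_\theta$ and $\E_\theta$ for
probability and expectation in state $\theta$, and put
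\[
 \Lambda=\frac{q}{1-q},\qquad r=1-p,\qquad \kappa=p(1+V).
\]

Let $Z_n$ be the public odds on state one after $n$ agents, so $Z_0=\pi/(1-\pi)$.
At public odds $z$, the high type has private odds $\Lambda z$ and the low type has
$z/\Lambda$. Bayes' rule updates the public odds as follows after a record without
success. If only one type could have produced the record, it \emph{reveals} the
signal and $z$ is replaced by that type's private odds. If both could have, $z$ is
kept. In either case a failure multiplies the result by $r$. For a feasible finite
history $h$ with no conclusive result, ending at odds $Z(h)$, Bayes' rule also
gives
\begin{equation}\label{eq:bayes}
 \Pr_1(h)=\frac{Z(h)}{Z_0}\,\Pr_0(h).
\end{equation}

Odds $z\in(0,\infty)$ form a \emph{trap} if both types abstain and take the same
action. The trap is \emph{lower} if the action is zero and \emph{upper} if it is
one. The odds never leave a trap, so it marks a permanent cascade. All other odds
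in $(0,\infty)$ are \emph{active}. Let $\tau$ be the first $n\geq0$ at which $Z_n$
is not active, and let $L$ and $U$ be the events that the process stops in a lower
and in an upper trap.

\section{Who stays passive?}\label{sec:passive}

An agent with private belief $x$ expects $\max\{x,1-x\}$ from abstaining and
$\kappa x+\max\{rx,1-x\}-c$ from testing. Dividing by $1-x$ and writing
$y=x/(1-x)$, we see that she tests exactly when
\begin{equation}\label{eq:test}
 \kappa y+\max\{ry,1\}-\max\{y,1\}>c(1+y).
\end{equation}
For $y\leq1$ this reads $\kappa y>c(1+y)$. For $ry\geq1$ it reads $pVy>c(1+y)$.

Call an agent \emph{passive} if she abstains and takes action zero. This means that
$y<1$ and $\kappa y\leq c(1+y)$, so the passive private odds form the interval
\begin{equation}\label{eq:passive}
 \cP=\begin{cases}
 \bigl(0,\,c/(\kappa-c)\bigr],&c<\kappa/2,\\
 (0,1),&c\geq\kappa/2.
 \end{cases}
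\end{equation}
Public odds $z$ are therefore a lower trap exactly when $\Lambda z\in\cP$. Since
every $y<\min\{1,c/\kappa\}$ is passive,
\begin{equation}\label{eq:floor}
 \text{all active odds are at least}\quad
 \delta=\Lambda^{-1}\min\{1,c/\kappa\}.
\end{equation}
This is the only fact about the testing decision that the stopping theorem uses.

\section{How learning ends}\label{sec:dynamics}

\subsection{Why it stops}\label{subsec:stop}

Statements (i)--(iii) below are CL's Theorem~5.9. We obtain them from the explicit
bounds \eqref{eq:tails}.

\begin{theorem}\label{thm:stop}
Let $c>0$, $V\geq0$, $1/2<q<1$, $0<p\leq1$, and $0<\pi<1$. Put $\alpha=p(1-q)^2$
and $B=\max\{1,Z_0/\delta\}$. For every $n\geq0$,
\begin{equation}\label{eq:tails}
 \Pr_1(\tau>n)\leq(1-\alpha)^{\lfloor n/2\rfloor},\qquad
 \Pr_0(\tau>n)\leq B\,(1-\alpha)^{\lfloor n/2\rfloor}.
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
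\item For $p<1$, in both states the process almost surely ends at a finite date in
exactly one of three ways: a success, a lower trap, or an upper trap. Moreover,
$\Pr_0(L)+\Pr_0(U)=1$.
\item For $p=1$, any test reveals the state. Almost every history with no test
reaches a trap at a finite date.
\item With $w_0=q$ and $w_1=1-q$, some integer $m\geq1$ satisfies
\[
 \Pr_\theta(\tau>jm)\leq(1-w_\theta^m)^j,\qquad
 \E_\theta[\tau]\leq m/w_\theta^m
\]
for both states and all $j\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work in state one and start from any history that ends at active odds $z$. If some
type tests at $z$, the next agent is of that type and succeeds with probability at
least $p(1-q)$. If neither type tests, they must take different actions. Then
$z\in[\Lambda^{-1},\Lambda)$ and the action reveals the signal. With probability at
least $1-q$ the signal takes the odds out of this interval, since a high signal
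does so when $z\geq1$ and a low signal when $z<1$. Outside the interval, two
abstaining types act alike. So the new odds are either a trap or odds at which some
type tests. In all cases the process stops within two dates with probability at
least $\alpha$. Iterating gives the first bound in \eqref{eq:tails}.

A history of length $n$ on which $\tau>n$ ends at odds at least $\delta$. By
\eqref{eq:bayes}, it is at most $B$ times as likely in state zero as in state one.
Summing over these histories gives the second bound.

Thus $\tau$ is almost surely finite. Until a conclusive result the odds stay in
$(0,\infty)$, no test takes place in a trap, and no success occurs in state zero.
This gives (i) and (ii). For (iii), choose an even $m\geq2$ with
$B(1-\alpha)^{m/2}\leq1-q$. Since $B\geq1$ and $w_\theta^m\leq q$, we have
$\Pr_\theta(\tau>jm)\leq(1-q)^j\leq(1-w_\theta^m)^j$ for $j\geq1$, and the case
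$j=0$ is trivial. Finally,
$\E_\theta[\tau]\leq m\sum_{j\geq0}\Pr_\theta(\tau>jm)\leq m/w_\theta^m$.
\end{proof}

\begin{corollary}\label{cor:mean}
Under the same assumptions, $\E_1[\tau]\leq2/\alpha$ and
$\E_0[\tau]\leq2(2+\ln B)/\alpha$.
\end{corollary}

\begin{proof}
Use $\E_\theta[\tau]\leq2\sum_{j\geq0}\Pr_\theta(\tau>2j)$ and \eqref{eq:tails}. In
state zero, bound the first $J=\lceil(\ln B)/\alpha\rceil$ terms by one. Since
$B(1-\alpha)^J\leq1$, the remaining terms sum to at most $1/\alpha$.
\end{proof}

For comparison, the block length chosen in CL's proof makes $m/w_\theta^m$ grow at
least like a positive power of $1/c$ as $c$ tends to zero. Their proof does give a
fact about individual paths that ours does not, namely that a fixed number of
consecutive low signals always ends learning. That fact is not part of the theorem,
and Example~\ref{ex:unbounded} shows that learning can stop without it.

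\subsection{Where a lower cascade begins}\label{subsec:entry}

For the rest of this section let $\pi=1/2$ and $p<1$. The prior odds $Z_0=1$ are
active, because abstaining types would take different actions there. Summing
\eqref{eq:bayes} over the histories that stop in each kind of trap gives
\begin{equation}\label{eq:wald}
 \Pr_1(L)=\E_0[Z_\tau\mathbf 1_L],\qquad \Pr_1(U)=\E_0[Z_\tau\mathbf 1_U].
\end{equation}
To use the first identity, we bound how far below its boundary a lower cascade can
start.

\begin{lemma}\label{lem:entry}
Let $\pi=1/2$ and $p<1$. On $L$,
\[
 \Lambda Z_\tau\in\cP\qquad\text{and}\qquad
 \max\{\Lambda^2,1/r\}\,Z_\tau\notin\cP .
\]
\end{lemma}

\begin{proof}
The first statement says that $Z_\tau$ is a lower trap. For the second, recall that
any number above a non-passive one is non-passive. If the last agent abstained,
then $\Lambda^2Z_\tau\geq\Lambda Z_{\tau-1}$, which is not passive because
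$Z_{\tau-1}$ is active. If she tested, then $Z_\tau/r$ is at least the private odds
of a type who tests. It equals her own private odds if the record reveals her
signal. Otherwise both types test, and it equals $Z_{\tau-1}$, which exceeds the
low type's odds. A type who tests is not passive.
\end{proof}

\subsection{How verification changes the two errors}\label{subsec:errors}

Consider first the benchmark with no tests. The process visits only the active odds
$\Lambda^{-1}$ and $1$ and the traps $\Lambda^{-2}$ and $\Lambda$. From each active
point one of the signals ends it, so it stops almost surely. Let $e_0=\Pr_0(U)$ and
$e_1=\Pr_1(L)$ be its two errors. The identities \eqref{eq:wald} apply here too and
read $e_1=\Lambda^{-2}(1-e_0)$ and $1-e_1=\Lambda e_0$. Hence
\begin{equation}\label{eq:benchmark}
 e_0=\frac{1+\Lambda}{1+\Lambda+\Lambda^2},\qquad
 e_1=\frac{1}{1+\Lambda+\Lambda^2}.
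\end{equation}
The next result is CL's Proposition~5.11.

\begin{proposition}\label{prop:errors}
Let $p=\pi=1/2$, $V=2$, and $c=7/10$. For every $q\in(1/2,1)$,
\[
 \Pr_0(U)=0,\qquad \Pr_1(L)>e_1,\qquad \Pr_0(U)+\Pr_1(L)<e_0+e_1 .
\]
Thus verification removes the error in state zero, raises the error in state one,
and lowers the ex ante probability of a wrong terminal action.
\end{proposition}

\begin{proof}
By \eqref{eq:test}, an agent abstains exactly when her private odds lie in
$\cP=(0,7/8]$ or in $[3/2,7/3]$. An upper trap needs both types in the second
interval. Their odds have ratio $\Lambda^2$, so there is no upper trap when
$\Lambda\geq3/2$. When $\Lambda<3/2$, the public odds never exceed one before a
success, so no upper trap is reached. Indeed, a failure multiplies them by at most
$\Lambda/2<1$, and at public odds at most one an abstainer has private odds below
$3/2$, hence at most $7/8$.

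Theorem~\ref{thm:stop} now gives $\Pr_0(L)=1$. By \eqref{eq:wald} and
Lemma~\ref{lem:entry},
\[
 \Pr_1(L)=\E_0[Z_\tau],\qquad
 \frac{7}{8\max\{\Lambda^2,2\}}<Z_\tau\leq\frac{7}{8\Lambda}\quad\text{on }L.
\]
If $\Lambda^2\leq2$, then $\Pr_1(L)>7/16>1/3>e_1$. If $\Lambda^2>2$, every entry
exceeds $\Lambda^{-2}/2$. Moreover, at public odds $1$ and $\Lambda^{-1}$ the low
type is passive and the high type is not. Two initial low signals, which have
probability $q^2$ in state zero, therefore give $Z_\tau=\Lambda^{-2}$. Hence
\[
 \Pr_1(L)\geq\frac{1+q^2}{2\Lambda^2}>\frac{q}{\Lambda^2}
 =\frac{1}{\Lambda+\Lambda^2}>e_1 .
\]
Finally, $\Pr_1(L)<1/\Lambda<e_0+e_1$ by the upper bound on $Z_\tau$ and
\eqref{eq:benchmark}.
\end{proof}

\subsection{When a failure offsets a high signal}\label{subsec:closed}

If $r=\Lambda^{-1}$, all odds before a success are powers of $\Lambda$, and
Lemma~\ref{lem:entry} leaves room for only one of them. This leads to CL's
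Theorem~5.12.

\begin{theorem}\label{thm:closed}
Let $\pi=1/2$ and $1-p=\Lambda^{-1}$, and put $t_j=(c/p)(1+\Lambda^{-j})$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Suppose $c<\kappa/2$. With $k_L=-1-\lceil\log_\Lambda(\kappa/c-1)\rceil$ and
$u=(1-q)^2\,\mathbf 1\{V\leq t_3\}$,
\[
 \Pr_0(U)=u,\quad \Pr_0(L)=1-u,\quad
 \Pr_1(U)=\Lambda^2u,\quad \Pr_1(L)=\Lambda^{k_L}(1-u).
\]
\item Suppose $c\geq\kappa/2$. If $V\leq t_2$, the outcomes are those of the
benchmark. If $V>t_2$, then $\Pr_0(L)=1$, $\Pr_1(U)=0$, and
$\Pr_1(L)=\Lambda^{-2}$.
\end{enumerate}
In each case the process ends in a success with the remaining state-one
probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:entry}, on $L$ the number $\Lambda Z_\tau$ is the largest power
of $\Lambda$ in $\cP$. By \eqref{eq:passive}, this gives $Z_\tau=\Lambda^{k_L}$ in
(i) and $Z_\tau=\Lambda^{-2}$ in (ii). In view of Theorem~\ref{thm:stop} and
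\eqref{eq:wald}, it remains to find the state-zero histories that reach an upper
trap.

Write the public odds as $\Lambda^k$, and let type $j$ be an agent with private
odds $\Lambda^j$. By \eqref{eq:test}, type $j\geq1$ tests exactly when $V>t_j$,
where $t_1>t_2>t_3$. Type $0$ tests in (i), and no type $j\leq0$ tests in (ii). An
upper trap requires $k\geq1$. A failure never raises $k$, and an abstention raises
it by at most one, and only when the abstainer has the high signal. Therefore
\begin{equation}\label{eq:ceiling}
 \text{if type $j$ tests, then $k=j-1$ is not a trap and cannot be crossed upward.}
\end{equation}

In (i), $k=1$ is not a trap because type $0$ tests. If $V>t_3$, then
\eqref{eq:ceiling} with $j=3$ rules out $U$. If $V\leq t_3$, types $1$, $2$, and
$3$ abstain and take action one, so $k=2$ is an upper trap. At $k=0$ and $k=1$ the
record reveals the signal, since the low type either tests or takes action zero. A
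high signal raises $k$ by one. A low signal leads to $k\leq-1$ (from $k=1$, through
a failed test), and then \eqref{eq:ceiling} with $j=0$ prevents a return. So $U$
occurs exactly after two initial high signals, with state-zero probability
$(1-q)^2$ and $Z_\tau=\Lambda^2$.

In (ii), if $V\leq t_2$, nobody tests at any $k\leq1$, and the process coincides
with the benchmark. If $V>t_2$, then \eqref{eq:ceiling} with $j=2$ rules out $U$.
\end{proof}

\section{Robustness}\label{sec:robustness}

Let a success now pay $R(\mu)$, where $\mu$ is the public belief before the agent
decides. CL's Proposition~5.13 extends their stopping theorem to bounded payments
that vanish as $\mu$ tends to one. Boundedness alone is enough.

\begin{corollary}\label{cor:reward}
Let $c$, $q$, $p$, and $\pi$ be as in Theorem~\ref{thm:stop}, and suppose that
$0\leq R(\mu)\leq\overline V<\infty$ for all $\mu$. Then Theorem~\ref{thm:stop} and
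Corollary~\ref{cor:mean} hold, with $\delta$ computed from
$\kappa=p(1+\overline V)$.
\end{corollary}

\begin{proof}
An agent who is passive under the payment $\overline V$ is passive under any
smaller one. So \eqref{eq:floor} still holds, and the proofs used nothing else
about who tests.
\end{proof}

\begin{example}\label{ex:unbounded}
Let $r\Lambda>1$, $Z_0\geq\Lambda/r$, and $R(\mu)=c/(p\max\{\mu,1/2\})$. At public
odds of at least $\Lambda/r$, both types have $ry\geq1$. An agent with belief $x$
then tests exactly when $pR(\mu)x>c$, that is, when $x>\mu$. Only the high type
tests, and her failure multiplies the odds by $r\Lambda>1$. The reachable active
odds are thus unbounded. A low signal in this region only divides them by
$\Lambda$, so no fixed run of low signals forces a cascade. Nevertheless
$\E_1[\tau]\leq2/\alpha$, and $\E_0[\tau]$ is finite.
\end{example}

\section{Conclusion}\label{sec:conclusion}

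The incentive to test has a complicated shape in this model, and that shape matters
for which cascade occurs. It matters very little for whether learning stops. Where
proof is possible, any willingness to test gives a chance of ending the process,
and its absence leaves only the short walk of the classical model. A positive cost
and a bounded bounty keep active beliefs away from zero, which is enough to pass
the conclusion to the other state. With a symmetric prior, the same comparison of
likelihoods reduces the probability of a wrong lower cascade to the odds at which
it begins.

\begin{thebibliography}{9}

\bibitem[Banerjee(1992)]{Banerjee1992}
Banerjee, A.V. (1992).
A simple model of herd behavior.
\textit{Quarterly Journal of Economics} 107(3), 797--817.

\bibitem[Bikhchandani et~al.(1992)]{BHW1992}
Bikhchandani, S., Hirshleifer, D., Welch, I. (1992).
A theory of fads, fashion, custom, and cultural change as informational cascades.
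\textit{Journal of Political Economy} 100(5), 992--1026.

\bibitem[Cheredina and Lukyanov(2025)]{CL2025}
Cheredina, D., Lukyanov, G. (2025).
Verification and the risk of a wrong cascade.
arXiv:2508.20538. Result numbers refer to the version with this title.

\bibitem[Stein(1946)]{Stein1946}
Stein, C. (1946).
A note on cumulative sums.
\textit{Annals of Mathematical Statistics} 17(4), 498--499.

\bibitem[Wald(1945)]{Wald1945}
Wald, A. (1945).
Sequential tests of statistical hypotheses.
\textit{Annals of Mathematical Statistics} 16(2), 117--186.

\end{thebibliography}
\end{document}
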